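\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\low}{\underline{apr}_R}
\newcommand{\upp}{\overline{apr}_R}
\newcommand{\opt}{\mathrm{opt}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\title{On the Number of Nested Symmetric Quantifiers Needed for Granular and Noise-Tolerant Fuzzy Rough Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
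Fuzzy quantifier-based fuzzy rough sets are meant to tolerate noisy labels. To be useful for rule induction, their approximations must also be granularly representable. We determine how far these two requirements can be combined. We consider all granular models built from \(k\) nested layers of symmetric fuzzy quantifiers over a \(\T\)-equivalence relation on \(n\) instances. Their noise amplification is the worst-case ratio between the loss of their output and the least loss of any granularly representable set. The loss may be any lower semicontinuous function that vanishes only at the observed membership degree and is monotone on either side of it. For every left-continuous t-norm other than the minimum, the best possible amplification is \(\Theta(1+n^{1/k}/k)\), with constants depending only on the t-norm and the loss. In particular, a single quantifier amplifies noise by a factor of order at least \(n\), and any fixed factor above \(8\) takes \((1+o(1))\ln n/\ln\ln n\) layers. An explicit model attains the optimal order at every depth. The minimum t-norm behaves differently: there a single quantifier achieves the factor \(2\).
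\end{abstract}

\section{Introduction}
Rough sets \cite{pawlak} and fuzzy rough sets \cite{dubois} replace a concept whose labels conflict with the similarity between instances by approximations that are free of conflicts. These approximations are granularly representable \cite{chen}: they are unions of fuzzy granules, each of which can be read as a decision rule. Their weakness is that one wrong label can alter the approximation at every instance.

Fuzzy quantifier-based fuzzy rough sets (FQFRS) \cite{fqfrs} address this weakness by replacing ``all'' and ``at least one'' with softer quantifiers. They include the OWA-based \cite{owa} and Choquet-based \cite{cfrs} models. Palangeti\'c et al.\ \cite{owagranular} showed that OWA-based approximations remain granularly representable for directionally convex left-continuous t-norms. Theerens and Cornelis \cite{source} extended this to Choquet integrals and proved it for Sugeno integrals under every left-continuous t-norm. They proposed these models as a means of removing inconsistencies and noise together.

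These results guarantee that the output is consistent, but not that it is close to the data. The natural benchmark is the granular approximation \cite{granapprox}, a granularly representable set of least loss, which is defined by a global optimization problem. This raises the question of whether quantifiers can come within a constant factor of that benchmark and, if one quantifier cannot, how many have to be nested.

We answer this question for every left-continuous t-norm and for a class of losses that contains the \(0\)--\(1\), absolute, squared and quantile losses. Let \(\rho_k(n)\) be the best worst-case factor achieved on \(n\) instances by a granular model with \(k\) layers of symmetric quantifiers. If the t-norm is not the minimum, we prove that
\[
\max\Big(1,\ \frac{\kappa}{8}\cdot\frac{n^{1/k}}{k}\Big)\;\le\;\rho_k(n)\;\le\;8+60\,\frac{n^{1/k}}{k}
\qquad(n\ge2,\ k\ge1),
\]
where \(\kappa>0\) depends only on the t-norm and the loss. The lower bound reflects a real breakdown. For fixed \(k\) there are data sets with a vanishing fraction of wrong labels on which every such model is wrong on almost half of the instances or more. The upper bound comes from an explicit model that refines outlier scores \(k-1\) times and then applies classical approximations. For the minimum t-norm we prove \(\rho_1(n)\le2\).

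Our proofs use ideas from other fields. The link between repairing labels and covering a graph of conflicts is standard in property testing \cite{fischer,lange}, and so is the link between quantifier depth and colour refinement in logic (see \cite{krebs}). For distributed vertex cover in \(k\) rounds on graphs of maximum degree \(\Delta\), Kuhn, Moscibroda and Wattenhofer \cite{kmw} proved the lower bounds \(\Omega(\Delta^{1/(k+1)}/k)\) and \(\Omega(n^{c/k^2}/k)\) and the upper bound \(O(\Delta^{c'/k})\), for constants \(c,c'>0\). Constant factors are attainable in \(O(\log\Delta/\log\log\Delta)\) rounds \cite{bcs,beks}. We take from \cite{kmw} the idea of indistinguishable blocks with geometrically decreasing degrees, and from \cite{beks} that of geometrically growing dual increments which are damped at loaded vertices. Our setting differs from theirs, since a quantifier layer has no identifiers but sees the whole universe. The work here lies in making both bounds match in \(n\) and \(k\), and in producing a granular fuzzy set for a general t-norm and loss without spending an additional layer.

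Section \ref{sec:prelim} recalls the required notions, and Section \ref{sec:nested} defines nested models and their noise amplification. Section \ref{sec:upper} constructs the model behind the upper bound. Section \ref{sec:min} treats the minimum t-norm. Section \ref{sec:lower} gives the counterexamples for all other t-norms and derives the trade-off. Section \ref{sec:conclusion} lists remaining questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Fuzzy rough sets and granular representability}
Throughout, \(X\) is a set of \(n\ge2\) instances and \(\T\) is a left-continuous t-norm. Its residual implicator \(\I\) satisfies \(\T(a,b)\le c\iff b\le\I(a,c)\). The letter \(R\) denotes a \(\T\)-equivalence relation on \(X\), that is, a reflexive and symmetric fuzzy relation with \(\T(R(x,y),R(y,z))\le R(x,z)\). We write \(Ry\) for the foreset \(x\mapsto R(x,y)\). Unions and intersections of fuzzy sets are pointwise suprema and infima. The classical approximations of a fuzzy set \(A\) are
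\[
\low(A)(y)=\min_{x\in X}\I(R(x,y),A(x)),\qquad
\upp(A)(y)=\max_{x\in X}\T(R(x,y),A(x)).
\]

\begin{defn}[\cite{chen}]
A fuzzy set is \emph{granularly representable}, or \emph{granular} for short, if it is a union of fuzzy granules \(y\mapsto\T(\lambda,R(x,y))\), where \(x\in X\) and \(\lambda\in[0,1]\).
\end{defn}

\begin{prop}[\cite{chen,granapprox}]\label{prop:basic}
A fuzzy set \(G\) is granular if and only if
\begin{equation}\label{eq:consistent}
\T(R(x,y),G(x))\le G(y)\qquad\text{for all }x,y\in X.
\end{equation}
For every fuzzy set \(A\), the sets \(\low(A)\) and \(\upp(A)\) are granular and \(\low(A)\subseteq A\subseteq\upp(A)\).
\end{prop}

By \eqref{eq:consistent} and left-continuity, the granular sets are closed under unions and intersections and form a compact subset of \([0,1]^X\).

\subsection{Granular approximations}
\begin{defn}\label{def:loss}
A \emph{loss} is a function \(L:[0,1]^2\to[0,\infty)\) such that, for every \(a\), the function \(L(a,\cdot)\) is lower semicontinuous, non-increasing on \([0,a]\), non-decreasing on \([a,1]\), and zero exactly at \(a\).
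\end{defn}

Examples are \(|a-b|^p\) for \(p>0\), the quantile loss \(\max(p(a-b),(1-p)(b-a))\) for \(0<p<1\), and the \emph{\(0\)--\(1\) loss}, which equals \(1\) whenever \(a\ne b\). We fix a loss \(L\) and put
\[
L(A,G)=\sum_{x\in X}L(A(x),G(x)),\qquad
\opt(R,A)=\min\{L(A,G)\mid G\text{ granular}\}.
\]
The minimum exists by compactness and lower semicontinuity. Following \cite{granapprox}, a minimizer is called a \emph{granular approximation} of \(A\).

\subsection{Fuzzy quantifier-based fuzzy rough sets}
A \emph{fuzzy quantifier} \cite{glockner} maps a tuple of fuzzy sets on \(X\) to \([0,1]\). We call it \emph{symmetric} if its value is unchanged when the same permutation of \(X\) is applied to all its arguments. The lower and upper approximations of an FQFRS \cite{fqfrs} are \(y\mapsto\widetilde Q_l(Ry,A)\) and \(y\mapsto\widetilde Q_u(\T(Ry,A))\). Both have the form
\begin{equation}\label{eq:fqfrs}
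G(y)=\widetilde Q(Ry,A)
\end{equation}
for a binary fuzzy quantifier \(\widetilde Q\). If \(\widetilde Q\) is symmetric, then \(G(y)\) depends only on the multiset of pairs \((R(x,y),A(x))\), \(x\in X\).

\section{Noise amplification of nested quantifier models}\label{sec:nested}
In this section, we allow the arguments of a quantifier to be produced by other quantifiers, and we define how noise tolerance is measured. Double braces denote multisets.

\begin{defn}\label{def:model}
A \emph{model of depth \(k\)} assigns to each pair \((R,A)\) the fuzzy set \(G=h_k\), where \(h_0=A\) and
\[
h_t(y)=\Phi_t\Big(h_{t-1}(y),\ \{\!\{(R(x,y),h_{t-1}(x))\mid x\in X\}\!\}\Big),\qquad t=1,\dots,k.
\]
For \(0<t<k\), the value \(h_t(y)\) is a finite or countable tuple of membership degrees. The maps \(\Phi_t\) are arbitrary and may depend on \(n\), \(\T\) and \(L\). The model is \emph{granular} if \(G\) is granular for all \(R\) and \(A\).
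\end{defn}

Thus each layer applies symmetric quantifiers to \(Ry\) and to the fuzzy sets of the previous layer, and it may combine the results with the degrees of \(y\) itself. The OWA-based model and the WOWA and YWI models studied in \cite{source} have depth \(1\). Following any of them by \(\low\), which removes the remaining inconsistencies, gives a granular model of depth \(2\). A Choquet- or Sugeno-based model whose measure is built from outlier scores, as in \cite{cfrs}, has depth \(j+1\) if the scores take \(j\) layers and the measure distinguishes instances only through their scores.

\begin{defn}
The \emph{(noise) amplification} of a model is the least \(\rho\ge1\) such that
\[
L(A,G)\le\rho\cdot\opt(R,A)\qquad\text{for all }R\text{ and }A,
\]
and it is \(\infty\) if no such \(\rho\) exists. We denote by \(\rho_k(n)\) the infimum of the amplifications of all granular models of depth \(k\).
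\end{defn}

To explain the name, suppose that \(L\) is a metric, such as the \(0\)--\(1\) or absolute loss. If \(A\) is a noisy version of a granular set \(A^*\), the triangle inequality gives \(L(A^*,G)\le(\rho+1)L(A^*,A)\). Conversely, a guarantee \(L(A^*,G)\le\rho' L(A^*,A)\) for all granular \(A^*\) implies \(\rho\le\rho'+1\). Note also that a granular model with finite amplification leaves granular sets unchanged. It is therefore idempotent, like the classical approximations.

\section{Granularity and noise tolerance of a nested model}\label{sec:upper}
In this section, we construct a granular model of depth \(k\) with amplification \(O(1+n^{1/k}/k)\). We encode the inconsistencies in a weighted graph, spend \(k-1\) layers on covering most of it, and resolve the remaining conflicts in the last layer.

\subsection{The conflict graph}
Fix \(R\) and \(A\). For a \emph{budget} \(s\ge0\), the set \(\{b\mid L(A(x),b)\le s\}\) is a compact interval containing \(A(x)\). We denote it by \([A^-_s(x),A^+_s(x)]\). These intervals are nested and shrink to \(\{A(x)\}\) as \(s\downarrow0\). We say that a pair of budgets \((s,s')\) \emph{fails for} \((x,y)\) if
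\[
\T(R(x,y),A^-_s(x))>A^+_{s'}(y).
\]
This can only happen if \(A(x)>A(y)\). Let \(\D=\{2^j\mid j\in\mathbb Z\}\) and \(\D_0=\D\cup\{0\}\).

\begin{defn}
The \emph{conflict graph} \(\Gamma\) has vertices \(v=(x,s)\in X\times\D\), with weight \(w_v=s\). It joins \((x,s)\) and \((y,s')\) whenever \((s,s')\) is maximal, in the coordinatewise order, among the pairs in \(\D^2\) that fail for \((x,y)\). Isolated vertices are discarded.
\end{defn}

A \emph{vertex cover} is a set of vertices that meets every edge. We write \(w(Z)\) for the total weight of a set \(Z\) of vertices.

\begin{lem}\label{lem:graph}
The conflict graph has the following properties.
\begin{enumerate}[(i)]
\item It is finite, and all its degrees are less than \(n\).
\item If \((a,a')\in\D_0^2\) fails for \((x,y)\), then there is an edge between some \((x,s)\) and \((y,s')\) with \(s\ge a\) and \(s'\ge a'\).
\item It has a vertex cover \(Z\) with \(w(Z)\le2\,\opt(R,A)\). For the \(0\)--\(1\) loss, it has one with \(w(Z)\le\frac12\opt(R,A)\).
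\end{enumerate}
\end{lem}
\begin{proof}
(i) A pair that fails for \((x,y)\) satisfies \(s<L(A(x),0)\) and \(s'<L(A(y),1)\), since otherwise \(A_s^-(x)=0\) or \(A^+_{s'}(y)=1\). Two distinct maximal pairs differ in both coordinates. Compared with a fixed maximal pair, every other one has a larger first or a larger second coordinate, and only finitely many such values lie below the stated bounds. Hence there are finitely many maximal pairs. Failing pairs exist for at most one of \((x,y)\) and \((y,x)\), and never for \(x=y\). So \((x,s)\) has at most one neighbour of the form \((y,s')\) for each \(y\neq x\), and no other neighbours.

(ii) As \(s\downarrow0\), we have \(A_s^-(x)\uparrow A(x)\) and \(A_s^+(y)\downarrow A(y)\). By the left-continuity of \(\T\), the pair \((a,a')\) still fails when its zero coordinates are replaced by sufficiently small elements of \(\D\). Only finitely many failing pairs in \(\D^2\) lie above the resulting pair, and one of them is maximal.

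(iii) Let \(G^*\) be a granular approximation of \(A\), and let \(Z\) consist of the vertices \((x,s)\) with \(s<L(A(x),G^*(x))\). If \((x,s)\) and \((y,s')\) are vertices outside \(Z\), then
\[
\T(R(x,y),A_s^-(x))\le\T(R(x,y),G^*(x))\le G^*(y)\le A^+_{s'}(y),
\]
so \((s,s')\) does not fail for \((x,y)\). Hence \(Z\) is a vertex cover. The elements of \(\D\) below a number \(c\ge0\) sum to at most \(2c\), which gives \(w(Z)\le2L(A,G^*)\). For the \(0\)--\(1\) loss, the interval with budget \(s\) is \(\{A(x)\}\) if \(s<1\) and \([0,1]\) otherwise. The only possible maximal pair is then \((\frac12,\frac12)\), so \(w(Z)\le\frac12L(A,G^*)\).
\end{proof}

\subsection{Outlier scores}
Fix \(k\ge1\) and put
\[
\eta=\frac{\e^2n^{1/k}}{k},\qquad
\alpha_t=\frac{\eta}{n}(\e k\eta)^{t-1},\qquad
\phi(\ell)=\begin{cases}\e^{-k\ell}&\text{if }\ell<1,\\0&\text{if }\ell\ge1.\end{cases}
\]
Every vertex \(v\) of \(\Gamma\) starts with the score \(\ell_0(v)=0\). For \(t=1,\dots,k\), every edge \(uv\) and every vertex \(v\), define
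\begin{equation}\label{eq:scores}
\begin{aligned}
b_t(uv)&=\alpha_t\min(w_u,w_v)\,\phi(\ell_{t-1}(u))\,\phi(\ell_{t-1}(v)),\\
\ell_t(v)&=\ell_{t-1}(v)+\frac1{w_v}\sum_{u\sim v}b_t(uv),
\end{aligned}
\end{equation}
where \(u\sim v\) denotes adjacency. So a conflict raises the score of a vertex mainly when the other vertex is still trusted. Let \(C=\{v\mid\ell_{k-1}(v)\ge1\}\), and let \(F\) be the set of edges with no endpoint in \(C\). Step \(t=k\) is used only in the analysis.

\begin{lem}\label{lem:scores}
For every vertex cover \(Z\) of \(\Gamma\),
\[
w(C)+2\sum_{uv\in F}\min(w_u,w_v)\le2(1+\eta)\,w(Z).
\]
\end{lem}
\begin{proof}
We first show that every increment \(\delta_t(v)=\ell_t(v)-\ell_{t-1}(v)\) is at most \(\eta\). For \(t=1\) this holds because \(\alpha_1=\eta/n\) and the degree of \(v\) is less than \(n\). For \(\ell,\delta\ge0\) we have \(\phi(\ell+\delta)\le\e^{-k\delta}\phi(\ell)\le\phi(\ell)\), and therefore
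\[
b_{t+1}(uv)\le\e k\eta\,\e^{-k\delta_t(v)}\,b_t(uv).
\]
Summing over \(u\sim v\), dividing by \(w_v\) and using \(z\e^{1-z}\le1\), we obtain
\[
\delta_{t+1}(v)\le\eta\cdot k\delta_t(v)\,\e^{1-k\delta_t(v)}\le\eta.
\]
A score stops growing once it has reached \(1\), so \(\ell_k(v)\le1+\eta\). Let \(S_t\) be the sum of \(b_t(uv)\) over all edges. Since \(Z\) meets every edge,
\begin{equation}\label{eq:dual}
S_1+\dots+S_k\le\sum_{v\in Z}w_v\ell_k(v)\le(1+\eta)\,w(Z).
\end{equation}
On the other hand,
\[
w(C)\le\sum_vw_v\ell_{k-1}(v)=2(S_1+\dots+S_{k-1}).
\]
Finally, \(\alpha_k=\e^{3k-1}/k\ge\e^{2k}\), and both endpoints of an edge \(uv\in F\) satisfy \(\phi(\ell_{k-1})\ge\e^{-k}\). Hence \(b_k(uv)\ge\min(w_u,w_v)\) for these edges, and \(\sum_{uv\in F}\min(w_u,w_v)\le S_k\). Together with \eqref{eq:dual}, the last two estimates prove the lemma.
\end{proof}

\subsection{The model}
We give each instance \(x\) the budget \(\beta(x)=\max\{2s\mid(x,s)\in C\}\), where \(\max\emptyset=0\). For \(s\in\D_0\), define the fuzzy sets
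\[
B_s^-(x)=A^-_{\max(s,\beta(x))}(x),\qquad B_s^+(x)=A^+_{\max(s,\beta(x))}(x).
\]
The output of the model is
\begin{equation}\label{eq:model}
G=\bigcup_{s\in\D_0}\Big(\upp(B_s^-)\cap\low(B_s^+)\Big).
\end{equation}

\begin{thm}\label{thm:upper}
Let \(\T\) be a left-continuous t-norm, \(L\) a loss and \(k\ge1\). Then \eqref{eq:model} is a granular model of depth \(k\), and its amplification is at most \(8+60\,n^{1/k}/k\). For the \(0\)--\(1\) loss, it is at most \(2+15\,n^{1/k}/k\).
\end{thm}
\begin{proof}
By Proposition \ref{prop:basic}, \(G\) is a union of intersections of granular sets, so it is granular.

To verify the depth, let \(h_t(y)\), for \(0<t<k\), consist of \(A(y)\) and the degrees \(\ell_t(y,s)/(1+\eta)\), \(s\in\D\), where discarded vertices have score \(0\). The edges between vertices of \(x\) and vertices of \(y\) are determined by \(R(x,y)\), \(A(x)\) and \(A(y)\). Hence \eqref{eq:scores} is a layer in the sense of Definition \ref{def:model}. After \(k-1\) layers, \(h_{k-1}(x)\) determines all the degrees \(B_s^\pm(x)\), so \eqref{eq:model} takes one further layer.

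It remains to bound the loss. Let \(\gamma(y)\in\D_0\) be the largest of \(\beta(y)\) and the numbers \(2\min(s,s')\), taken over all edges in \(F\) between a vertex \((y,s)\) and any vertex \((x,s')\). We claim that
\begin{equation}\label{eq:pointwise}
L(A(y),G(y))\le\gamma(y)\qquad\text{for all }y\in X.
\end{equation}
Fix \(y\) and write \(g=\gamma(y)\). For every \(x\in X\) and every \(a\in\D_0\) with \(a\ge\max(g,\beta(x))\), we have
\begin{equation}\label{eq:nofail}
\T(R(x,y),A_a^-(x))\le A_g^+(y)\quad\text{and}\quad\T(R(x,y),A_g^-(y))\le A_a^+(x).
\end{equation}
Indeed, if one of these inequalities is false, Lemma \ref{lem:graph}(ii) gives an edge between \((y,s)\) and \((x,s')\) with \(s\ge g\ge\beta(y)\) and \(s'\ge a\ge\beta(x)\). By the definition of \(\beta\), neither endpoint is in \(C\). So the edge belongs to \(F\), and \(g\ge2\min(s,s')\). This is impossible, because \(\min(s,s')\) is positive and at least \(g\).

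For \(s\ge g\), the first inequality in \eqref{eq:nofail} gives \(\upp(B_s^-)(y)\le A_g^+(y)\). For \(s<g\), we have \(\low(B_s^+)(y)\le B_s^+(y)\le A_g^+(y)\). Thus \(G(y)\le A_g^+(y)\).

Next, consider the term \(s=g\) of \eqref{eq:model}. We have \(\upp(B_g^-)(y)\ge B_g^-(y)=A_g^-(y)\). The second inequality in \eqref{eq:nofail} and residuation give \(\low(B_g^+)(y)\ge A_g^-(y)\). Thus \(G(y)\ge A_g^-(y)\), and \eqref{eq:pointwise} follows.

Each edge in \(F\) enters the definition of \(\gamma\) for two instances. With \(Z\) as in Lemma \ref{lem:graph}(iii), Lemma \ref{lem:scores} therefore yields
\[
L(A,G)\le\sum_{y\in X}\gamma(y)\le2w(C)+4\sum_{uv\in F}\min(w_u,w_v)\le4(1+\eta)\,w(Z).
\]
The right-hand side is at most \(8(1+\eta)\opt(R,A)\), and at most \(2(1+\eta)\opt(R,A)\) for the \(0\)--\(1\) loss. Since \(2\e^2<15\), the theorem follows.
\end{proof}

\begin{example}[The \(0\)--\(1\) loss]
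Write \(x\sim y\) if \(\T(R(x,y),A(x))>A(y)\) or \(\T(R(x,y),A(y))>A(x)\). Each instance now has a single score, and \eqref{eq:scores} becomes
\[
\ell_t(y)=\ell_{t-1}(y)+\alpha_t\,\phi(\ell_{t-1}(y))\sum_{x\sim y}\phi(\ell_{t-1}(x)).
\]
With the set of outliers \(W=\{y\mid\ell_{k-1}(y)\ge1\}\), the output is
\[
G=\upp\big(A\cap(X\setminus W)\big)\cap\low(A\cup W).
\]
Computing it takes \(O(kn^2)\) operations. If \(W\ne X\), the two sets being intersected are Sugeno-based (equally, Choquet-based) approximations of \(A\). Their measures are the two-valued ones expressing ``some instance outside \(W\)'' and ``all instances outside \(W\)''. Discarding outliers through the measure is an idea of \cite{cfrs}; the scores above give it a worst-case guarantee.
\end{example}

\section{Granularity and noise tolerance for the minimum t-norm}\label{sec:min}
In this section, we assume \(\T=\min\) and show that one quantifier is enough. For \(\lambda\in[0,1]\), let \([y]_\lambda=\{x\mid R(x,y)>\lambda\}\). For \(\lambda<1\), these sets are the classes of an equivalence relation. By \eqref{eq:consistent}, the set \(\{x\mid P(x)>\lambda\}\) is a union of such classes whenever \(P\) is granular.

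We split the loss into the cost of lowering a degree and the cost of raising it. The function \(D_x(b)=L(A(x),\min(b,A(x)))\) is non-increasing and lower semicontinuous, hence right-continuous. Likewise, \(b\mapsto L(A(x),\max(b,A(x)))\) is non-decreasing, left-continuous and zero at \(0\). So there is a finite Borel measure \(\nu_x\) on \([0,1]\), with no mass at \(1\), such that
\[
L(A(x),b)=D_x(b)+\nu_x([0,b))\qquad\text{for all }b\in[0,1].
\]
Let \(H_y(\lambda)=\sum_{x\in[y]_\lambda}D_x(\lambda)\). This function is non-increasing and right-continuous, and \(H_y(1)=0\). Define a measure \(\theta_y\) by
\[
\theta_y(S)=\sum_{x\in X}\ \int_{\{\lambda\in S\,\mid\,x\in[y]_\lambda,\ H_y(\lambda)>0\}}\frac{\diff\nu_x(\lambda)}{H_y(\lambda)},
\]
and put
\begin{equation}\label{eq:minmodel}
G(y)=\min\{\lambda\in[0,1]\mid H_y(\lambda)=0\ \text{ or }\ \theta_y([0,\lambda])\ge1\}.
\end{equation}
The minimum exists. Indeed, let \(\lambda_0\) be the infimum and suppose that \(H_y(\lambda_0)>0\). Then \(H_y\) is bounded away from zero on some interval \([0,\lambda_0+\varepsilon]\), so \(\theta_y\) is finite there. Continuity from above then gives \(\theta_y([0,\lambda_0])\ge1\).

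\begin{lem}\label{lem:exchange}
Let \(P\) and \(P'\) be granular, and let \(S_x=\{\lambda\mid P(x)\le\lambda<P'(x)\}\). Then
\[
\sum_{y\in X}\int_{S_y}D_y\diff\theta_y=\sum_{x\in X}\nu_x\big(\{\lambda\in S_x\mid H_x(\lambda)>0\}\big).
\]
\end{lem}
\begin{proof}
If \(x\in[y]_\lambda\), then \([x]_\lambda=[y]_\lambda\) and \(H_x(\lambda)=H_y(\lambda)\). Moreover, \(\lambda\in S_x\) if and only if \(\lambda\in S_y\), because \(P\) and \(P'\) are granular. After inserting the definition of \(\theta_y\) and exchanging the sums, the left-hand side becomes
\[
\sum_{x\in X}\int_{\{\lambda\in S_x\,\mid\,H_x(\lambda)>0\}}\frac{\sum_{y\in[x]_\lambda}D_y(\lambda)}{H_x(\lambda)}\diff\nu_x(\lambda),
\]
and the integrand equals \(1\).
\end{proof}

\begin{thm}\label{thm:min}
Let \(\T=\min\) and let \(L\) be a loss. Then \eqref{eq:minmodel} has the form \eqref{eq:fqfrs} for a symmetric binary quantifier. This model is granular, and its amplification is at most \(2\).
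\end{thm}
\begin{proof}
The value \(G(y)\) depends only on the multiset of pairs \((R(x,y),A(x))\), which proves the first statement. If \(R(x,y)>G(y)\), then \([x]_\lambda=[y]_\lambda\) for all \(\lambda\le G(y)\), and so \(G(x)\le G(y)\). Hence \eqref{eq:consistent} holds.

Let \(G^*\) be a granular approximation of \(A\). Then \(\opt(R,A)=d^*+u^*\), where
\[
d^*=\sum_xD_x(G^*(x)),\qquad u^*=\sum_x\nu_x([0,G^*(x))).
\]
We start with the cost of raising. By \eqref{eq:minmodel}, \(H_x\) is positive on \([0,G(x))\) and \(\theta_x([0,G(x)))\le1\). Lemma \ref{lem:exchange} with \(P=G^*\) and \(P'=G\), and the monotonicity of \(D_x\), give
\[
\sum_x\nu_x([0,G(x)))\le u^*+\sum_x\nu_x(S_x)=u^*+\sum_x\int_{S_x}D_x\diff\theta_x\le u^*+d^*.
\]
For the cost of lowering, we claim that
\[
D_x(G(x))\le D_x(G^*(x))+\int_{[0,G^*(x))}D_x\diff\theta_x.
\]
This is clear if \(G(x)\ge G^*(x)\) or \(D_x(G(x))=0\). Otherwise \(G(x)<1\) and \(H_x(G(x))\ge D_x(G(x))>0\), so \(\theta_x([0,G(x)])\ge1\). The integral over \([0,G(x)]\) alone is then at least \(D_x(G(x))\), which proves the claim. We sum over \(x\) and apply Lemma \ref{lem:exchange} with \(P=\emptyset\) and \(P'=G^*\), obtaining \(\sum_xD_x(G(x))\le d^*+u^*\). Adding the two costs gives \(L(A,G)\le2\,\opt(R,A)\).
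\end{proof}

\section{Noise tolerance for other t-norms}\label{sec:lower}
In this section, we assume \(\T\neq\min\) and show that Theorem \ref{thm:upper} is optimal up to a constant factor.

\subsection{Counterexamples for all models of a given depth}
The minimum is the only idempotent t-norm, so we can fix \(r\in(0,1)\) with \(r':=\T(r,r)<r\). Put
\[
c_0=\min\{L(1,a)+L(r',b)\mid\T(r,a)\le b\},\qquad c_1=L(1,r)+L(r',r),\qquad\kappa=\frac{c_0}{c_1}.
\]
The minimum is taken over a compact subset of \([0,1]^2\) that contains \((r,r)\) but not \((1,r')\). Hence \(0<\kappa\le1\). For the \(0\)--\(1\) loss, \(\kappa=\frac12\).

\begin{lem}\label{lem:encode}
Consider a simple graph on \(X\) and a set \(N\subseteq X\). Let \(R(x,y)\) be \(1\) if \(x=y\), \(r\) if \(x\) and \(y\) are adjacent, and \(r'\) otherwise. Let \(A\) be \(r'\) on \(N\) and \(1\) elsewhere.
\begin{enumerate}[(i)]
\item \(R\) is a \(\T\)-equivalence relation.
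\item Changing \(A\) to \(r\) on a vertex cover gives a granular set \(A^*\).
\item If \(G\) is granular and \(x\notin N\) is adjacent to \(y\in N\), then \(L(A(x),G(x))+L(A(y),G(y))\ge c_0\).
\end{enumerate}
\end{lem}
\begin{proof}
(i) For distinct \(x,y,z\) we have \(\T(R(x,y),R(y,z))\le\T(r,r)=r'\le R(x,z)\). The other cases are trivial.

(ii) For \(x\ne y\) we have \(\T(R(x,y),A^*(x))\le r\), so \eqref{eq:consistent} needs to be checked only when \(A^*(y)=r'\). In that case \(y\) is outside the cover. If \(x\) is adjacent to \(y\), then \(x\) is in the cover and the left-hand side of \eqref{eq:consistent} equals \(\T(r,r)=r'\). Otherwise it is at most \(R(x,y)=r'\).

(iii) This follows from \(\T(r,G(x))\le G(y)\).
\end{proof}

The graph that we need consists of blocks of equal size, of which each layer can recognize only one more on either side. The next lemma supplies the degrees between the blocks.

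\begin{lem}\label{lem:matrix}
Let \(k\ge1\) and \(q\ge k+3\) be integers, and let \(m=q^{k-1}\). Put \(d_j=q^{k-j}\) for \(1\le j\le k\), \(d_j=0\) for \(j>k\), and \(\sigma=\sum_jd_j\). There is a symmetric \(q\times q\) matrix \(M\) with entries in \(\{0,\dots,m\}\) such that
\begin{enumerate}[(i)]
\item every row except possibly the first has sum \(\sigma\);
\item \(M_{ij}=d_j\) whenever \(j\le i-2\);
\item \(M_{k+1,k+1}=1\), and \(M_{ij}=0\) whenever \(i,j\ge k+2\).
\end{enumerate}
\end{lem}
\begin{proof}
Set \(M_{ij}=d_{\min(i,j)}\) if \(|i-j|\ge2\), \(M_{ij}=0\) if \(|i-j|=1\), and \(M_{11}=0\). For \(i\ge2\), set
\[
M_{ii}=\sum_{j\ge i-1}d_j-(q-i-1)d_i.
\]
The off-diagonal entries of row \(i\) sum to \(\sum_{j\le i-2}d_j+(q-i-1)d_i\), so (i) holds. Properties (ii) and (iii) are immediate. It remains to bound \(M_{ii}\) for \(2\le i\le k\). There \(d_{i-1}=qd_i\) and \(\sum_{j\ge i}d_j\le2d_i\), so
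\[
0\le M_{ii}=(i+1)d_i+\sum_{j\ge i}d_j\le(i+3)d_i\le qd_i\le m.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:lower}
Let \(\T\ne\min\) be a left-continuous t-norm and \(L\) a loss. Let \(k\ge1\), \(q\ge k+3\) and \(n\ge2q^k\) be integers. Then there are a \(\T\)-equivalence relation \(R\), a fuzzy set \(A\) and a granular set \(A^*\) on \(n\) instances with
\[
L(A,A^*)=c_1(k+1)q^{k-1},
\]
such that every model of depth \(k\) whose output \(G\) on \((R,A)\) is granular satisfies
\[
L(A,G)\ge c_0(q-k)q^{k-1}.
\]
\end{thm}
\begin{proof}
Take \(m\) and \(M\) from Lemma \ref{lem:matrix}. Let \(X\) consist of the blocks
\[
X_i^\pm=\{(\pm,i,a)\mid0\le a<m\},\qquad i=1,\dots,q,
\]
and a set \(X_0\) of \(n-2q^k\) further instances. Join \((+,i,a)\) to \((-,j,b)\) if \((a-b)\bmod m<M_{ij}\), and add no other edges. Since \(M\) is symmetric, each element of \(X_i^\pm\) has exactly \(M_{ij}\) neighbours in \(X_j^\mp\). Define \(R\) and \(A\) by Lemma \ref{lem:encode}, with \(N=\bigcup_iX_i^-\).

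By Lemma \ref{lem:matrix}(iii), the blocks \(X_i^\pm\) with \(i\le k+1\) form a vertex cover. Lemma \ref{lem:encode}(ii) gives a granular set \(A^*\) with \(L(A,A^*)=c_1(k+1)m\).

Now consider any model of depth \(k\). For \(0\le t\le k\), let \(\Pi_t\) be the partition of \(X\) into \(X_0\), the blocks \(X_i^+\) and \(X_i^-\) with \(i\le t\), and the two sets \(U_t^\pm=\bigcup_{i>t}X_i^\pm\). We show by induction that \(h_t\) is constant on each cell of \(\Pi_t\). This is true for \(h_0=A\).

Assume it for some \(t<k\), and let \(y\) and \(y'\) lie in the same cell of \(\Pi_{t+1}\). Then they also lie in the same cell of \(\Pi_t\). We claim that they have equally many neighbours in each cell of \(\Pi_t\). This is clear if they lie in the same block or in \(X_0\). Otherwise both lie in \(U_{t+1}^\pm\), with the same sign, so their block indices are at least \(t+2\). By Lemma \ref{lem:matrix}(i) and (ii), each of them has \(d_j\) neighbours in \(X_j^\mp\) for \(j\le t\), has \(\sigma-\sum_{j\le t}d_j\) neighbours in \(U_t^\mp\), and has no others. This proves the claim. It follows that \(\Phi_{t+1}\) receives the same arguments at \(y\) and at \(y'\), which completes the induction.

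In particular, \(G=h_k\) is constant on \(U_k^+\) and on \(U_k^-\). Both sets have \((q-k)m\) elements, and there is an edge between them because \(M_{k+1,k+1}=1\). If \(G\) is granular, Lemma \ref{lem:encode}(iii) gives \(L(A,G)\ge c_0(q-k)m\).
\end{proof}

A single data set defeats all models of depth \(k\), so choosing the quantifiers after seeing the data does not help.

\begin{example}[Breakdown at fixed depth]
Take the \L ukasiewicz t-norm and \(r=\frac12\), so that \(A\) is a crisp decision class, and let \(n=2q^k\). Then \(A\) differs from the granular set \(A^*\) on a fraction \((k+1)/q\) of the instances, which tends to \(0\) as \(q\to\infty\). Every granular output of depth \(k\) differs from \(A\) on all of \(U_k^+\) or on all of \(U_k^-\). It therefore differs from both \(A\) and \(A^*\) on a fraction of at least \(\frac12-\frac{k+1}{2q}\) of the instances.
\end{example}

For \(k\ge2\), the symmetry in Definition \ref{def:model} cannot simply be dropped. A non-symmetric first layer could store \(A(y)\) and the entire foreset \(Ry\) in \(h_1(y)\), and a second one could then solve the global optimization problem. For a single fixed quantifier, symmetry is not needed.

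\begin{prop}
Let \(\T\ne\min\) be a left-continuous t-norm and \(L\) a loss. Let \(\widetilde Q\) be any binary fuzzy quantifier on \(X\) for which \eqref{eq:fqfrs} is granular for all \(R\) and \(A\). Then the amplification of \eqref{eq:fqfrs} is at least \(\frac\kappa2\lfloor n/2\rfloor\).
\end{prop}
\begin{proof}
Choose disjoint sets \(N,N'\subseteq X\) of size \(p=\lfloor n/2\rfloor\), and use Lemma \ref{lem:encode} with this \(N\). For \(x\in N'\) and \(y\in N\), let \(a_{xy}\) and \(b_{xy}\) be the losses at \(x\) and at \(y\) when \(xy\) is the only edge. Then \(a_{xy}+b_{xy}\ge c_0\).

In the star that joins \(x\) to all of \(N\), each \(y\in N\) has the same foreset as for the single edge \(xy\). So the loss on this star is at least \(\sum_yb_{xy}\). Similarly, the loss on the star that joins \(y\) to all of \(N'\) is at least \(\sum_xa_{xy}\). The losses on these \(2p\) stars sum to at least \(c_0p^2\), so one of them is at least \(c_0p/2\). The centre of a star is a vertex cover, so \(\opt(R,A)\le c_1\) for each star.
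\end{proof}

\subsection{The trade-off between depth and noise amplification}
\begin{thm}\label{thm:main}
Let \(\T\ne\min\) be a left-continuous t-norm and \(L\) a loss. Then for all \(n\ge2\) and \(k\ge1\),
\[
\max\Big(1,\ \frac\kappa8\cdot\frac{n^{1/k}}k\Big)\le\rho_k(n)\le8+60\,\frac{n^{1/k}}k.
\]
For the \(0\)--\(1\) loss,
\[
\max\Big(1,\ \frac1{16}\cdot\frac{n^{1/k}}k\Big)\le\rho_k(n)\le2+15\,\frac{n^{1/k}}k.
\]
\end{thm}
\begin{proof}
The upper bounds are given by Theorem \ref{thm:upper}. For the lower bounds, let \(q=\lfloor(n/2)^{1/k}\rfloor\), so that \(2q^k\le n\) and \(n^{1/k}<2(q+1)\). If \(q\le k+2\), then \(n^{1/k}<8k\), and the bound follows from \(\rho_k(n)\ge1\ge\kappa\). Otherwise, Theorem \ref{thm:lower} gives \(\rho_k(n)\ge\kappa(q-k)/(k+1)\). Adding the inequality \(\rho_k(n)\ge\kappa\), we obtain
\[
2\rho_k(n)\ge\kappa\,\frac{q+1}{k+1}\ge\frac{\kappa\,n^{1/k}}{4k}.\qedhere
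\]
\end{proof}

\begin{cor}
Fix a left-continuous t-norm \(\T\), a loss \(L\) and a constant \(K>8\); for the \(0\)--\(1\) loss, \(K>2\) suffices. The least depth \(k\ge1\) of a granular model with amplification at most \(K\) is \(1\) if \(\T=\min\). Otherwise it is
\[
(1+o(1))\,\frac{\ln n}{\ln\ln n}\qquad(n\to\infty).
\]
\end{cor}
\begin{proof}
The first case is Theorem \ref{thm:min}. In the second case, Theorem \ref{thm:main} gives constants \(a_1,a_2>0\) such that \(k\ln(a_1k)\ge\ln n\) is necessary and \(k\ln(a_2k)\ge\ln n\) is sufficient. For any fixed \(a>0\), the least \(k\) with \(k\ln(ak)\ge\ln n\) is \((1+o(1))\ln n/\ln\ln n\).
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
We determined, up to constant factors, how closely \(k\) layers of symmetric fuzzy quantifiers can approach the loss of the granular approximation while remaining granular. For every left-continuous t-norm except the minimum, the worst-case factor is of order \(1+n^{1/k}/k\). No choice of integral, weights or symmetric quantifiers gives bounded amplification at a fixed depth, whereas the model \eqref{eq:model} does so at a depth that grows more slowly than \(\ln n\). For the minimum t-norm, the single quantifier \eqref{eq:minmodel} already achieves the factor \(2\).

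Our lower bound concerns the worst case over all \(\T\)-equivalence relations and all placements of the noise. The corresponding trade-offs for random noise, and for relations generated by a bounded number of attributes, are not settled here. We also leave open how many layers are needed for amplification \(1+\varepsilon\), and whether the optimal order can be attained by a model that is monotone in \(A\). Finally, the two proposed models have yet to be tested in rule induction.

\end{document}
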